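\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Pg}{P_{\mathrm{grid}}}
\newcommand{\ii}{\mathrm{i}}

\title{The Resolution Limit of the Kernel Nonconformity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multivariate Kernel Score (MKS) of Meyer and Xu ranks residuals by a Gaussian process posterior variance, and its coverage guarantees depend on an effective rank in place of the ambient dimension $d$. We determine how far this dimension-free behavior extends to the volume of the prediction region. With the RBF kernel and the median heuristic, the score needs order $N^d$ residuals to separate $N$ small clusters on a line in $\R^d$, whatever the regularization and the threshold. The effective rank in this example is bounded. More generally, for $N^m$ clusters along an $m$-dimensional surface and a product kernel with lengthscale $\ell$ and spectral density proportional to $e^{-|\omega|^a/a}$, the sample complexity of the score is $N^m\min\{N,(N\ell)^a\}^{d-m}$ up to logarithmic factors. No procedure can do with fewer than order $N^m$ residuals. The lower bound comes from a deterministic statement about the sublevel sets of the posterior variance, and the upper bound is attained by regularizing at a fixed percentile of the Gram spectrum.
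\end{abstract}

\section{Introduction}

Conformal calibration turns any nonconformity score into a prediction region with valid coverage \cite{vovk}, so scores are compared by the size of their regions. For multivariate responses, much of the possible saving comes from residuals that lie near a low-dimensional set. Meyer and Xu \cite{mx} designed the Multivariate Kernel Score (MKS) to follow such geometry. They prove coverage rates governed by the effective rank of a covariance operator. With the RBF kernel and the median heuristic, they also report volume reductions that grow with the output dimension. They prove no bound on the volume and leave the choice of kernel open. We ask whether the volume is dimension-free too, and how much the choice of kernel can improve it.

There are two ways to make a kernel method see fine structure: shrink the lengthscale or shrink the regularization. In regression, the first adapts to intrinsic dimension \cite{hs}, and the second can make the fixed-lengthscale RBF kernel minimax optimal on full-dimensional domains \cite{lr}. The MKS as implemented in \cite{mx} takes the second route, since its lengthscale is comparable to the diameter of the data and its regularization is an eigenvalue of the Gram matrix. If the residuals are uniform on $N$ atoms, this route works. After $O(N\log N)$ observations every atom has been seen, and the region shrinks to the atoms as the regularization tends to zero.

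We show that any polynomially small amount of ambient noise changes the answer from $N\log N$ to $N^d$. Under a wide RBF kernel, a function that oscillates $N$ times along the data has norm about $e^{N\log N}$. Functions of that norm can also oscillate order $N$ times across the noise, in each remaining coordinate. Until the sample has constrained all of them, they dominate the posterior variance, and the score cannot tell a cluster from the gap beside it.

We make three contributions. (1) We determine the sample complexity of the MKS on clustered residuals, up to logarithmic factors, as a function of the lengthscale, the spectral decay, the intrinsic dimension and the ambient dimension (Theorem~\ref{thm:main}). (2) For the RBF kernel at a lengthscale of constant order, we locate the transition at $N^d$ with no logarithmic loss (Theorem~\ref{thm:rbf}). (3) We prove that below the transition, every sublevel set of the score gives almost the same mass to a periodic distribution and to its smoothed version (Proposition~\ref{prop:blind}). This holds for all regularizations at once, from near-interpolation to the density-only score.

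\section{Background}

\paragraph{Split conformal prediction.}
We follow Algorithm~1 of \cite{mx}. Residuals are i.i.d.\ from a law $P$ on $\R^d$ and form two folds of size $T$. The fit fold $\eps_1,\dots,\eps_T$ defines a score $S$, and $\hat q$ is the $\lceil(1-\alpha)(T+1)\rceil$-th smallest score on the other fold. We fix $\alpha\in(0,1/2)$. The prediction region is a translate of $\cC=\{x:S(x)\le\hat q\}$.

\paragraph{The kernel score.}
Let $k$ be a kernel with $k(x,x)=1$, RKHS $\cH$ and feature map $\phi$. Write $\phi_i=\phi(\eps_i)$, $\mu=\frac1T\sum_i\phi_i$ and $\Gamma=\sum_i(\phi_i-\mu)\otimes(\phi_i-\mu)$. The nonzero eigenvalues of $\Gamma$ are those of the centered Gram matrix $\tilde K$. For $\gamma\in(0,\infty]$ put $A=(I+\Gamma/\gamma)^{-1}$. The MKS is
\begin{equation}\label{eq:score}
S(x)=\langle\phi(x)-\mu,\,A(\phi(x)-\mu)\rangle
=\sup_{f\ne0}\frac{|f(x)-\bar f|^2}{\|f\|^2+\gamma^{-1}\sum_i|f(\eps_i)-\bar f|^2},
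\end{equation}
where $\bar f=\frac1T\sum_if(\eps_i)$. The second expression follows from Cauchy--Schwarz and allows complex-valued $f$. It is the centered form of the variational formula in \cite{pbv}. The case $\gamma=\infty$ is the density-only score. From \eqref{eq:score} we have $0\le S\le4$, $S(\eps_i)\le\gamma$, and
\begin{equation}\label{eq:test}
S(x)\ge\frac{(|f(x)|-\eta)^2}{\|f\|^2+T\eta^2/\gamma}
\qquad\text{whenever }\max_i|f(\eps_i)|\le\eta\le|f(x)|.
\end{equation}

\paragraph{Kernels.}
For $a\in(0,2]$, let $\pi_a$ be the probability density on $\R$ proportional to $e^{-|\omega|^a/a}$. We use
\begin{equation}\label{eq:kernel}
k(x,y)=\prod_{j=1}^d\kappa\Big(\frac{x_j-y_j}{\ell}\Big),\qquad
\kappa(t)=\int e^{\ii\omega t}\pi_a(\omega)\,d\omega .
\end{equation}
This is the RBF kernel for $a=2$, the product inverse quadratic kernel for $a=1$, and a product Gevrey kernel \cite{ko} for $a<1$. All of them are smooth and strictly positive definite. Also $\kappa\ge0$, because $\kappa$ is a multiple of a symmetric stable density.

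\paragraph{Size of prediction regions.}
Optimality theory for conformal regions has concentrated on density estimates \cite{lrw,ohn} and on structured families of sets \cite{gao}. The MKS is instead the reciprocal of a regularized Christoffel function. Pauwels et al.~\cite{pbv} relate the population version of this function to the density for Sobolev-type kernels. Related empirical functions estimate the support, with guarantees in \cite{drt,vbp,dev}. These analyses give sufficient conditions for success.

\paragraph{Limitations of smooth kernels.}
The closest negative results are those of Belkin \cite{belkin}, who bounds the eigenvalues and the fitting capacity of smooth kernels, and of Karvonen and Oates \cite{ko}, who show that analytic kernels give extremely small posterior variances. Neither limits the conformal region. Capacity bounds weaken without limit as $\gamma\to0$, and the region depends only on how the scores are ordered, however small they are. Donhauser et al.~\cite{dwy} prove a polynomial approximation barrier for regression when the dimension grows with the sample size, whereas $d$ is fixed here. To our knowledge, no earlier result gives the sample complexity of these sublevel sets after optimizing the regularization.

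\section{Sample Complexity of the Kernel Score}

We consider clusters of half-width $\sigma$ spaced about $1/N$ apart.

\begin{assumption}[Scales]\label{ass}
The integers $1\le m<d$ and the exponent $a\in(0,2]$ are fixed, $\ell\in[1/N,d]$, and $\sigma=N^{-b}$. For the RBF kernel, $b>1$ is arbitrary. For $a<2$, we require $b\ge4d+2+6/a$.
\end{assumption}

This assumption is in force throughout. We write $L=\log N$, $\Omega=[0,1]^m\times[-\sigma,\sigma]^{d-m}$ and
\[
W=\min\{N,(N\ell)^a\}.
\]
The constants $c,C,C_0,\dots$ may depend on fixed parameters such as $d,a,b,\alpha$, but never on $N,T,\ell,\gamma$ or the data. All statements hold for $N$ larger than such a constant.

\begin{definition}[Clustered Residuals]
The class $\mathcal P_N$ consists of the laws with a density supported in at most $N^m$ cubes $c_j+[-\sigma,\sigma]^d$. The centers must be at sup-norm distance at least $1/(2N)$ from each other and lie on the graph of a $1$-Lipschitz map $[0,1]^m\to[0,1]^{d-m}$. The law $\Pg\in\mathcal P_N$ is uniform on the cubes with centers $((I+\frac12\mathbf 1)/N,0)$, $I\in\{0,\dots,N-1\}^m$.
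\end{definition}

\begin{definition}[Sample Complexity]
A procedure \emph{resolves} $\mathcal P_N$ if, for every $P\in\mathcal P_N$, with probability at least $3/4$ its region satisfies
\[
P(\cC)\ge\tfrac12\qquad\text{and}\qquad\vol(\cC)\le N^m(4\sigma)^d.
\]
Let $T^*$ be the least fold size at which the MKS resolves $\mathcal P_N$ under some rule for $\gamma\in(0,\infty]$. The rule may use both folds.
\end{definition}

The target volume is $2^d$ times that of the support of $\Pg$. A region that does not separate the clusters has volume of order $\vol(\Omega)$, which is larger by a factor of order $N^{m(b-1)}$. For the upper bounds we use the \emph{percentile rule}: $\gamma$ is the $\lceil\theta T\rceil$-th largest eigenvalue of $\tilde K$, with $\theta=\alpha/60$. This is the heuristic of \cite{mx}, who take $\theta=0.1$. It uses only the fit fold, so marginal coverage remains at least $1-\alpha$.

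\begin{theorem}[Resolution Limit]\label{thm:main}
For the kernel \eqref{eq:kernel},
\[
L^{-C}\,N^mW^{d-m}\;\le\;T^*\;\le\;L^{C}\,N^mW^{d-m}.
\]
The percentile rule attains the upper bound. No procedure of any kind resolves $\mathcal P_N$ from $N^m/4$ or fewer residuals.
\end{theorem}

\begin{theorem}[Transition for the RBF Kernel]\label{thm:rbf}
Let $a=2$ and $\ell\in[1/16,d]$.
\begin{enumerate}
\item[(i)] For any $T\le N^d$ points in $\Omega$, any $\gamma\in(0,\infty]$ and any $q$, the set $\cC=\{S\le q\}$ satisfies
\[
\frac{\vol(\cC)}{\vol(\Omega)}\ge\Pg(\cC)-C\,\frac{T^{1/d}}{N}-CN^{-1/10}.
\]
\item[(ii)] For each $\beta>0$ there is $C_\beta$ with the following property. If $P=\Pg$, $\ell$ is deterministic and $C_\beta N^d\le T\le N^{2d}$, then the percentile rule gives $\vol(\cC)\le N^{m+\beta}\sigma^d$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
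Part (i) is deterministic, so it covers any data-dependent lengthscale in $[1/16,d]$. Two draws from $\Pg$ are within $1/8$ of each other with probability at most $1/4+O(1/N)$. By Hoeffding's inequality for U-statistics, half the median pairwise distance therefore lies in this range with probability at least $1-e^{-cT}$. Both theorems are proved in Appendix~\ref{app:theory}.

\section{Analytic and Geometric Structure}

The lower bounds rest on three deterministic properties of the score, proved in Appendix~\ref{app:proofs}.

\subsection{A Floor on the Posterior Variance}

\begin{proposition}[Variance Floor]\label{prop:floor}
Take any $T$ points in $\Omega$ and integers $1\le n_1,n_2\le N$. Outside a subset of $\Omega$ of relative volume at most $2T/(n_1^mn_2^{d-m})$, for all $\gamma$,
\[
S(x)\ge\exp\Big(-C\big[\min\{(\ell n_1)^a,\,n_1L\}+n_2L+L^2\big]\Big).
\]
\end{proposition}

Here $n_1$ counts oscillations along the slab $\Omega$, and $n_2$ counts oscillations across it. The thinness of the slab costs only the factor $L$ in the exponent. When $T\ll N^mW^{d-m}$, the floor is far above $e^{-W}$, which is roughly the size of the part of the score that varies at scale $1/N$. Decreasing $\gamma$ does not lower the floor.

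\subsection{Oscillation Near the Data}

The floor alone does not control the region. If the score were almost constant, exponentially small ripples could decide which points fall below the threshold. The next result excludes this. The oscillation of a function on a set is its supremum minus its infimum.

\begin{proposition}[Oscillation]\label{prop:osc}
Take any $T\le N^d$ points in $\Omega$. Let $r=1$ if $a=2$ and $r=N^{-1/a}$ otherwise. For every $i$ and $\gamma$, the score oscillates by at least $\min\{\gamma,N^{-C}\}$ on the segment obtained from $\eps_i$ by letting the last coordinate range over $[-\ell r,\ell r]$.
\end{proposition}

\subsection{Insensitivity to Periodic Structure}

Call $P$ \emph{periodic} if it is the law of $((I+V)/N,Z)$, where $I$ is uniform on $\{0,\dots,N-1\}^m$ and independent of $(V,Z)\in[0,1)^m\times[-\sigma,\sigma]^{d-m}$. Its \emph{smoothed version} $\bar P$ is the law of $(U,Z)$, with $U$ uniform on $[0,1]^m$ and independent of $Z$. The law $\Pg$ is periodic, and its smoothed version is uniform on $\Omega$.

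\begin{proposition}[Insensitivity]\label{prop:blind}
Let $C_1=(8+8/a)d+1$. Take any $T\le L^{-C_1}N^mW^{d-m}$ points in $\Omega$ whose projections onto $[0,1]^m$ meet every open subcube of side $L^2/N$. Let $P$ be periodic, with $Z$ having density at most $N^{K}$ for a fixed $K$. Then
\[
\sup_{\gamma\in(0,\infty]}\ \sup_{q}\ \big|P(S\le q)-\bar P(S\le q)\big|\le C/L .
\]
\end{proposition}

\section{Examples}

\subsection{Choice of Kernel}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Kernel & Lengthscale & $T^*$ up to logarithms\\
\midrule
RBF & $N^{-1/2}\le\ell\le d$ & $N^d$\\
RBF & $N^{-1}\le\ell\le N^{-1/2}$ & $N^m(N\ell)^{2(d-m)}$\\
$1\le a\le2$ & constant & $N^d$\\
$0<a<1$ & constant & $N^{m+a(d-m)}$\\
any $a$ & $1/N$ & $N^m$\\
\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main}. The last row is optimal among all procedures.}
\label{tab}
\end{table}

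Table~\ref{tab} shows what tuning can achieve. For the RBF kernel, reducing the lengthscale does not change the exponent until $\ell$ reaches $N^{-1/2}$. At a constant lengthscale, the exponent decreases linearly from $d$ to $m$ as $a$ goes from $1$ to $0$.

The effective rank does not detect any of this. As $N\to\infty$, $\Pg$ converges weakly to the uniform law on $[0,1]^m\times\{0\}$. At a fixed lengthscale, its effective rank therefore converges to a number that does not depend on $d$. This is consistent with the coverage theorem of \cite{mx}, but shows that the theorem has no analogue for volume with $d$-free exponents.

\subsection{Residuals Along a Smooth Curve}

The obstruction also occurs for connected supports. Let $m=1$ and $\sigma'=N^{-b'}$ with $b'>b$. Take $V$ uniform and $Z=\frac\sigma2\cos(2\pi V)e_1+\sigma'\xi$, with $\xi$ independent and uniform on $[-1,1]^{d-1}$. The residuals fill a tube of volume $(2\sigma')^{d-1}$ around a curve whose first $\lfloor b\rfloor$ derivatives are bounded uniformly in $N$.

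Use the RBF kernel with $\ell\ge N^{-1/2}$ and $N\le T\le L^{-C_1}N^d$. Proposition~\ref{prop:blind} applies with probability tending to one, so $P(\cC)\ge1/2$ forces $\bar P(\cC)\ge1/3$. The event $|\cos(2\pi V)|>0.99$ has probability below $0.1$, and the rest of $\bar P$ has density at most $C/(\sigma\sigma'^{\,d-2})$. The region therefore exceeds the tube in volume by a factor of at least $cN^{b'-b}$.

\section{Conclusion}

The volume of the MKS region depends on the ambient dimension through a factor $\min\{N,(N\ell)^a\}$ in the sample complexity for each coordinate that carries only noise. The RBF kernel with the median heuristic pays the largest possible factor, and no choice of regularization avoids it. A lengthscale matched to the spacing removes it, up to logarithms. Our results are asymptotic in $N$ for fixed $d$, the logarithmic exponents depend on $d$, and the upper bounds assume exact arithmetic. We have not treated isotropic kernels other than the RBF, or small $b$ when $a<2$.

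\appendix

\section{Derivations and Proofs}\label{app:proofs}

\subsection{Auxiliary Results}

The space $\cH$ is the $d$-fold tensor product of a one-dimensional RKHS $\cH_1$, in which
\begin{equation}\label{eq:norm}
\Big\|\int e^{\ii\omega\,\cdot}\,h(\omega)\,d\omega\Big\|^2=\int\frac{|h(\omega)|^2}{\ell\,\pi_a(\ell\omega)}\,d\omega .
\end{equation}
For the RBF kernel and any $x$, the functions $y\mapsto((y-x)/\ell)^\nu k(x,y)/\sqrt{\nu!}$, $\nu\in\mathbb N^d$, are orthonormal \cite{shs}. The \emph{mass} of a linear combination is the sum of the absolute values of its coefficients. We quote two classical inequalities.

\begin{lemma}[Cartan's Estimate {\cite[Ch.~I, Thm.~11]{levin}}]\label{lem:cartan}
Let $f$ be holomorphic on $|\zeta|\le2e\varrho$, with $f(0)=1$ and $|f|\le e^{G}$, and let $0<\eta\le1$. Outside discs whose radii sum to at most $4\eta\varrho$, we have $\log|f(\zeta)|\ge-G\,(2+\log\frac{3e}{2\eta})$ for $|\zeta|\le\varrho$.
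\end{lemma}

\begin{lemma}[Remez Inequality \cite{bg}]\label{lem:remez}
If $p$ has degree at most $n$, $\Omega\subset\R^d$ is a convex body and $E\subset\Omega$ has positive volume, then $\sup_\Omega|p|\le(4d\vol(\Omega)/\vol(E))^n\sup_E|p|$.
\end{lemma}

The next lemma bounds the norm needed to produce one frequency. Its second construction is a superoscillation, a slowly varying function that imitates a fast one on an interval \cite{fk}.

\begin{lemma}[Cost of a Frequency]\label{lem:freq}
Let $0<\delta\le1/N$, $\Lambda=\log(1/\delta)$, $0<\tau\le4$ and $|\omega|\le1/\delta$. There is $F\in\cH_1$ with $|F(t)-e^{\ii\omega t}|\le\delta$ for $|t|\le\tau$ and
\[
\log\|F\|\le C\min\{(\ell|\omega|)^a,\ \tau|\omega|\Lambda\}+C\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $\chi(t)=\sin(\delta t)/(\delta t)$, so that $|\chi|\le1$ and $|\chi-1|\le3\delta^2$ on $[-4,4]$. By \eqref{eq:norm} and $1/\ell\le1/\delta$,
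\begin{equation}\label{eq:window}
\|e^{\ii\xi\,\cdot}\chi\|\le C\delta^{-1}\exp\big(C(\ell|\xi|)^a\big).
\end{equation}
Taking $F=e^{\ii\omega\,\cdot}\chi$ gives the first bound. For the second, put $s(t)=\delta^{-2}\sin(\delta^2t)$, $J=\lceil e^2\tau|\omega|+2\Lambda\rceil$ and
\[
F(t)=\chi(t)\sum_{j<J}\frac{(\ii\omega s(t))^j}{j!}.
\]
For $|t|\le\tau$ we have $|s(t)|\le\tau$ and $|\omega||s(t)-t|\le11\delta^3$. The Taylor remainder is at most $(e\tau|\omega|/J)^J\le\delta^2$, so the total error is at most $\delta$. The sum is a combination of exponentials $e^{\ii\xi t}$ with $|\xi|\le J\delta^2\le1$, and its mass is at most $e\delta^{-3J}$. Now \eqref{eq:window} gives $\log\|F\|\le3J\Lambda+C\Lambda$.
\end{proof}

\begin{lemma}[Taylor Coefficients]\label{lem:taylor}
There is $C_0\ge1$ such that for $x\in\R^d$, $v\in\mathbb C^d$ and $j\ge1$,
\[
\frac1{j!}\max\big\{\|\partial_v^j\phi(x)\|,\ |\partial_v^jS(x)|\big\}\le\big(C_0|v|\,j^{1/a-1}/\ell\big)^j .
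\]
In particular, the Taylor polynomials of $\phi$ and $S$ of degree $n-1$ have error at most $L^{-n}$ on a real ball of radius $R_n=\ell\,n^{1-1/a}/(C_0L)$.
\end{lemma}

\begin{proof}
If $\omega$ has independent coordinates with density $\pi_a$, then $\|\partial_v^j\phi(x)\|^2=\mathbb E|v\cdot\omega/\ell|^{2j}\le(C|v|j^{1/a}/\ell)^{2j}$. For $S$, apply the Leibniz rule with $\|A\|\le1$ and $\|\phi-\mu\|\le2$. Finally use $j!\ge(j/e)^j$ and the integral form of the remainder.
\end{proof}

\begin{lemma}[Sets with Few Intervals]\label{lem:lines}
Suppose that every line parallel to one of the first $m$ axes meets the Borel set $E\subset\Omega$ in at most $n$ intervals. Then $|P(E)-\bar P(E)|\le mn/N$ for every periodic $P$.
\end{lemma}

\begin{proof}
Given $(V,Z)$, the first $m$ coordinates are independent and uniform on grids of mesh $1/N$. The grid probability of an interval is within $1/N$ of its length. Replace these coordinates by uniform variables one at a time. Each step changes the probability of $E$ by at most $n/N$.
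\end{proof}

\subsection{Proof of Proposition~\ref{prop:floor} (Variance Floor)}

\begin{proof}
Consider the $D=n_1^mn_2^{d-m}$ functions
\[
e_\nu(x)=\exp\Big(2\pi\ii\sum_{j\le m}\nu_jx_j+\frac{\pi\ii}{\sigma}\sum_{j>m}\nu_jx_j\Big),
\]
with integers $0\le\nu_j<n_1$ for $j\le m$ and $0\le\nu_j<n_2$ for $j>m$. They are orthonormal under the uniform law on $\Omega$. Apply Lemma~\ref{lem:freq} to each factor with $\delta=N^{-b-2}$, taking $\tau=1$ for $j\le m$ and $\tau=\sigma$ for $j>m$. This gives $F_\nu\in\cH$ with $|F_\nu-e_\nu|\le2d\delta$ on $\Omega$ and
\[
\log\|F_\nu\|\le G:=C\big[\min\{(\ell n_1)^a,n_1L\}+n_2L+L^2\big].
\]

Let $\mathcal V\subset\mathbb C^D$ consist of the vectors $w$ for which $\sum_\nu w_\nu F_\nu$ vanishes at every $\eps_i$. Its codimension is at most $T$. The vector $\mathbf e(x)=(\overline{e_\nu(x)})_\nu$ has squared norm $D$. By orthonormality, the squared norm of its projection onto $\mathcal V^\perp$ has average $\dim\mathcal V^\perp\le T$ over $\Omega$. Outside a set of relative volume $2T/D$, its projection onto $\mathcal V$ therefore has squared norm at least $D/2$.

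At such a point $x$, choose a unit vector $w\in\mathcal V$ with $|\sum w_\nu e_\nu(x)|\ge\sqrt{D/2}$. The function $f=\sum w_\nu F_\nu$ vanishes on the data and satisfies
\[
|f(x)|\ge\sqrt{D/2}-2d\delta\sqrt D\ge\sqrt D/2,\qquad\|f\|\le\sqrt D\,e^{G}.
\]
By \eqref{eq:test} with $\eta=0$, we get $S(x)\ge e^{-2G}/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:osc} (Oscillation)}

\begin{proof}
Let $x(t)$ be $\eps_i$ with its last coordinate replaced by $\ell t$. Write the last coordinate of $\eps_j$ as $\ell t_j$, so that $|t_j|\le\rho:=N^{1-b}\le r$. Put $J=1$ if $a<2$, and $J=\lceil(4d+1)/(b-1)\rceil$ if $a=2$. By Assumption~\ref{ass},
\begin{equation}\label{eq:rho}
\rho^J\le N^{-4d-1}r^6\le r^6/(NT^4).
\end{equation}

\paragraph{Small regularization.}
If $a=2$, take $f(y)=(y_d/\ell)^Jk(x(0),y)$. Otherwise take
\[
f(y)=-\kappa'(y_d/\ell)\prod_{j<d}\kappa\big((y_j-\eps_{ij})/\ell\big).
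\]
In both cases $\|f\|\le C$, $|f(\eps_j)|\le C\rho^J$ for all $j$, and $f(x(r))\ge cr$. In the second case the last bound uses $\kappa'(0)=0$ and $\kappa''(0)<0$. By \eqref{eq:test} and \eqref{eq:rho},
\[
S(x(r))\ge\frac{c\,\gamma r^2}{\gamma+r^2/N}.
\]
This is at least $2\gamma$ when $\gamma\le c_1r^2$, for a small constant $c_1$. Since $S(x(t_i))=S(\eps_i)\le\gamma$, the oscillation is then at least $\gamma$.

\paragraph{Large regularization.}
Let $\gamma>c_1r^2$. Expanding \eqref{eq:score} gives $S(x(t))=1+\langle\mu,A\mu\rangle-2G_1(t)-G_2(t)$, where
\[
G_1(t)=\langle\phi(x(t)),A\mu\rangle,\qquad G_2(t)=\langle\phi(x(t)),(I-A)\phi(x(t))\rangle .
\]
These cannot both be small at $t=0$. Indeed, since $\kappa\ge0$ and $0\preceq I-A\preceq I$,
\[
\frac1{2T}\le\frac{\kappa(t_i)}{T}\le\langle\phi(x(0)),\mu\rangle\le|G_1(0)|+\sqrt{G_2(0)},
\]
so $|G_1(0)|+G_2(0)\ge1/(16T^2)$.

By the Woodbury identity, $I-A=\sum_{j,l}B_{jl}\,\phi_j\otimes\phi_l$, where $B$ is $(\tilde K+\gamma I)^{-1}$ multiplied on both sides by the centering matrix. In particular $|B_{jl}|\le1/\gamma$. Also $k(x(t),\eps_j)$ is $\kappa(t-t_j)$ times a constant in $[0,1]$. Hence $G_1$ is a combination of the functions $\kappa(t-t_j)$, and $G_2$ is a combination of their pairwise products. Both have mass at most $1+T^2/\gamma\le CT^2/r^2$.

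Replace each $\kappa(t-t_j)$ by its Taylor polynomial of degree $J-1$ in $t_j$. This gives functions
\[
g_1\in\operatorname{span}\{\kappa^{(j)}:j<J\},\qquad g_2\in\operatorname{span}\{\kappa^{(j)}\kappa^{(l)}:j,l<J\}
\]
that are uniformly within $CT^2r^{-2}\rho^J\le Cr^4/(NT^2)$ of $G_1$ and $G_2$. We claim that $2g_1+g_2$ oscillates on $[0,r]$ by at least $cr^4(|g_1(0)|+|g_2(0)|)$.

If $a<2$, this function is the quadratic $2g_1(0)s+g_2(0)s^2$ evaluated at $s=\kappa(t)$. The variable $s$ covers a subinterval of $[0,1]$ of length at least $cr^2$, and the claim follows by taking first and second differences. If $a=2$, then $r=1$, and $g_1,g_2$ are polynomials of bounded degree multiplied by $e^{-t^2/2}$ and $e^{-t^2}$ respectively. The sum $2g_1+g_2$ is constant on $[0,1]$ only if both vanish, so the claim follows from equivalence of norms in finite dimension.

The score therefore oscillates by at least $cr^4/T^2-Cr^4/(NT^2)\ge N^{-C}$.
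\end{proof}

\subsection{Proof of Proposition~\ref{prop:blind} (Insensitivity)}

We approximate the score by a piecewise polynomial and show that the approximation error rarely matters at the threshold. Controlling level sets through complex growth on small cubes is a method from the study of nodal sets \cite{df}.

\begin{proof}
We may assume $q\in[0,4]$. The covering hypothesis gives $T\ge\lfloor N/L^2\rfloor^m$, so the upper bound on $T$ forces $W\ge L^{10}$. Set
\[
n=\lfloor W/L^4\rfloor,\qquad H=n/L^2\ge L^4/2,\qquad R=R_n,\qquad M=\lceil24\sqrt d/R\rceil .
\]
From $n^{1/a}\le N\ell$ and $n\le N$ we get $n/(C_0LN)\le R\le N$ and $\ell r\le R/24$, with $r$ as in Proposition~\ref{prop:osc}. We also get
\begin{equation}\label{eq:count}
\frac{Mn}{N}\le\frac nN+\frac{CL\,n^{1/a}}{N\ell}\le L^{-4}+CL^{1-4/a}\le\frac CL .
\end{equation}

\paragraph{Polynomial approximation.}
Partition $\Omega$ into $M^m$ cells $Q\times[-\sigma,\sigma]^{d-m}$, where $Q$ is a cube of side $1/M\ge L^2/N$. Each cell contains a data point and lies within $R/24$ of its center. For a given cell, let $p$ be the Taylor polynomial of $S$ of degree $n-1$ at the center. By Lemma~\ref{lem:taylor}, $|S-p|\le e^{-n}$ on the real ball of radius $R$. On the complex ball of radius $R$, the homogeneous term of degree $j\ge1$ is at most
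\[
\big(L^{-1}(n/j)^{1-1/a}\big)^j\le(H/j)^{j/2}\le e^H,
\]
because $1-1/a\le1/2$. Hence $|p-q|\le4+ne^H\le e^{2H}$ on that complex ball.

\paragraph{Most cells have a point far from the threshold.}
Apply Proposition~\ref{prop:floor} with $n_1=\lceil N/L^{8+8/a}\rceil$ and $n_2=\lceil W/L^8\rceil$. The exponent is at most $CW/L^7\le H$, and the exceptional set has relative volume at most $2/L$. Thus all but a fraction $2/L$ of the cells contain a point with $S\ge e^{-H}$. Call these cells good.

For a good cell, $S$ oscillates by at least $e^{-H}/2$ within distance $R/12$ of the center. If $\gamma\le e^{-H}/2$, this holds because the data point in the cell has score at most $\gamma$. Otherwise it follows from Proposition~\ref{prop:osc}, since $N^{-C}\ge e^{-H}$. So there is a point $x_0$ within $R/12$ of the center with $|p(x_0)-q|\ge e^{-H}/4-e^{-n}\ge e^{-2H}$.

\paragraph{Few points are near the threshold.}
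The cell lies within $R/8$ of $x_0$. For each real unit vector $v$, apply Lemma~\ref{lem:cartan} to
\[
f(\zeta)=\frac{p(x_0+\zeta v)-q}{p(x_0)-q},\qquad\text{with }\varrho=R/8,\quad G=4H,\quad\eta=e^{-L^2/8}.
\]
This is allowed because $1/12+2e/8<1$. For $\zeta\in[0,R/8]$ outside a set of length $\eta R$, we obtain
\[
|p(x_0+\zeta v)-q|\ge\exp(-16H-n/2)>e^{-n}.
\]
Integrating in polar coordinates, the part of a good cell where $|p-q|\le e^{-n}$ has volume at most $C\eta R^d$.

\paragraph{Combining.}
Regard $p$ as a piecewise polynomial on $\Omega$, and put $E_\pm=\{x\in\Omega:p(x)\le q\pm e^{-n}\}$. Then $E_-\subset\{S\le q\}\cap\Omega\subset E_+$. All cells have the same $\bar P$-mass, and $\bar P$ has density at most $N^K$. Therefore
\[
\bar P(E_+\setminus E_-)\le2/L+CN^KM^mR^d\,e^{-L^2/8}\le3/L .
\]
A line parallel to one of the first $m$ axes meets $E_\pm$ in at most $Mn$ intervals. Lemma~\ref{lem:lines} and \eqref{eq:count} give $|P(E_\pm)-\bar P(E_\pm)|\le C/L$, and the proposition follows.
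\end{proof}

\section{Theoretical Analysis}\label{app:theory}

\subsection{Lower Bounds in Theorem~\ref{thm:main}}

\begin{proof}
We first treat arbitrary procedures. Draw $P$ at random as the uniform law on the cubes centered at $((I+\xi_I)/N,0)$, where the $\xi_I$ are independent and uniform on $[1/4,3/4]^m$. Then $P\in\mathcal P_N$. A sample of size at most $N^m/4$ visits clusters of total mass at most $1/4$. So $P(\cC)\ge1/2$ requires $\cC$ to hold mass at least $1/4$ from the unvisited clusters.

Given the sample, the shifts of those clusters are still uniform. After averaging over the shifts, their combined density is at most $2^m(2\sigma)^{m-d}$. If $\vol(\cC)\le N^m(4\sigma)^d$, their conditional expected mass in $\cC$ is at most $C(N\sigma)^m\to0$. By Markov's inequality the average success probability tends to zero, so the procedure fails for some $P$.

This covers fold sizes $T\le N^m/8$. Now let $N^m/8<T\le L^{-C_1}N^mW^{d-m}$ and $P=\Pg$. Every open subcube of side $L^2/N$ contains the projections of a cubical block of $\lceil L^2/2\rceil^m$ clusters. There are at most $N^m$ such blocks, and the fit fold misses each with probability at most $e^{-L^2/16}$. So Proposition~\ref{prop:blind} applies with probability tending to one. On that event, for every $\gamma$, the condition $\Pg(\cC)\ge1/2$ implies $\vol(\cC)\ge\vol(\Omega)/3>N^m(4\sigma)^d$.
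\end{proof}

\subsection{The Percentile Rule}

The following lemma uses the standard leave-one-out identity for leverage scores and, as in \cite{belkin}, a low-rank approximation to bound an eigenvalue. Call $f\in\cH$ a \emph{witness} for $x$ if $|f(x)-1|\le T^{-3}$ and $|f|\le T^{-3}$ on the support of $P$.

\begin{lemma}[Exclusion]\label{lem:excl}
Let $P$ have a density, let $\ell$ be deterministic, and let $\gamma$ be given by the percentile rule. If $T$ is large, then with probability at least $0.9$ the region $\cC$ excludes every point having a witness with $\gamma\|f\|^2\le T^{-5}$. Moreover, if $\phi(\operatorname{supp}P)$ lies within distance $\epsilon$ of a subspace of dimension less than $\theta T$, then $\gamma\le4T\epsilon^2$.
\end{lemma}

\begin{proof}
The last assertion is the min--max principle, since each $\phi_i-\mu$ is within $2\epsilon$ of the subspace. By \eqref{eq:test}, a point with such a witness has $S(x)\ge\gamma T^5/4>T^2\gamma$. It remains to show that $\hat q\le T^2\gamma$ with probability at least $0.9$.

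Let $\eps_0$ be a residual from the second fold, and let $\mu',\Gamma'$ be built from $\eps_0,\dots,\eps_T$. With $v=\phi_0-\mu$ and $\vartheta=T/(T+1)$, we have $\Gamma'=\Gamma+\vartheta\,v\otimes v$ and $\phi_0-\mu'=\vartheta v$. Put $j_0=\lceil\theta T\rceil$ and let $\gamma'$ be the $(j_0+1)$-th largest eigenvalue of $\Gamma'$. The residuals are almost surely distinct, so $\gamma'>0$. Interlacing gives $\gamma'\le\gamma$. The variables
\[
h_i=\langle\phi_i-\mu',(\Gamma'+T\gamma'I)^{-1}(\phi_i-\mu')\rangle,\qquad0\le i\le T,
\]
are exchangeable. Their sum is $\sum_j\lambda_j(\Gamma')/(\lambda_j(\Gamma')+T\gamma')\le j_0+1$, so $\mathbb Eh_0\le(j_0+1)/(T+1)$.

By the Sherman--Morrison formula, $h_0=\vartheta^2w/(1+\vartheta w)$ with $w=\langle v,(\Gamma+T\gamma'I)^{-1}v\rangle$. Since $\Gamma+T\gamma'I\preceq T(\Gamma+\gamma I)$, we have $w\ge S(\eps_0)/(T\gamma)$. Thus $S(\eps_0)>T^2\gamma$ implies $h_0\ge1/2$, and this has probability at most $3\theta$. The event $\hat q>T^2\gamma$ requires at least $\alpha T/2$ scores on the second fold to exceed $T^2\gamma$. By Markov's inequality its probability is at most $6\theta/\alpha=0.1$.
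\end{proof}

\subsection{Upper Bound in Theorem~\ref{thm:main}}\label{sec:upper}

\begin{proof}
Let $P\in\mathcal P_N$ and $N\le T\le N^{2d}$. We construct a witness with $\log\|f\|\le CWL^4$ for each $x$ at sup-norm distance at least $2\sigma$ from all centers. The localizing factor plays the role of the needle polynomials in \cite{lp,vbp}.

\paragraph{Distant points.}
If $x\notin[-4,4]^d$, take $f(y)=\prod_j\big(\sin(y_j-x_j)/(y_j-x_j)\big)^J$ with $J=\lceil3\log_2T\rceil$. On the support some $|y_j-x_j|$ is at least $2$, so $f$ is a witness. Each factor is the Fourier transform of a probability density on $[-J,J]$ bounded by $1/2$. Hence \eqref{eq:norm} gives $\log\|f\|\le CL^2$.

\paragraph{Nearby points.}
If $x\in[-4,4]^d$, let $z$ be the nearest center in sup-norm and choose $j$ with $|x_j-z_j|\ge2\sigma$. Define
\[
\psi(y)=\frac{\sin((y_j-z_j)/4)}{\sin((x_j-z_j)/4)},\qquad
\Delta(t)=\frac1{64N}\sum_{l=0}^{64N-1}e^{\ii lt/2},\qquad
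g(y)=\psi(y)^{J}\prod_{l=1}^d\Delta(y_l-x_l)^{J'} .
\]
Then $g(x)=1$ and $|\Delta|\le1$. We have $|\psi|\le0.6$ on the cube around $z$ and $|\psi|\le3/\sigma$ everywhere. On every other cube, some coordinate satisfies $1/(5N)\le|y_l-x_l|\le6$. For such $t$, $|\Delta(t)|\le2\pi/(64N|t|)\le1/2$. Suitable $J\le CL$ and $J'\le CL^2$ therefore give $|g|\le T^{-3}/2$ on the support.

The function $g$ is a combination of exponentials with frequencies at most $CNL^2$ and mass at most $e^{CL^2}$. Approximate each one-dimensional exponential by Lemma~\ref{lem:freq}, with $\tau=4$ and $\delta=e^{-C'L^2}$ for a large $C'$. The resulting $f$ is within $T^{-3}/2$ of $g$ on $[-4,4]^d$, so it is a witness. Its norm satisfies
\[
\log\|f\|\le C\min\{(\ell NL^2)^a,NL^4\}+CL^4\le CWL^4 .
\]

\paragraph{Combining.}
Let $n=\lceil WL^5\rceil$. Since $n^{1/a}\le CN\ell L^{5/a}$, we have $R_n\ge cW/(NL^{5/a})$, which is much larger than $\sigma$. The centers lie on a Lipschitz graph, so $C(NL^{5/a}/W)^m$ balls of radius $R_n$ cover the support. By Lemma~\ref{lem:taylor}, $\phi(\operatorname{supp}P)$ lies within $L^{-n}$ of a subspace of dimension at most
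\[
C(NL^{5/a}/W)^m\,n^d\le L^{C_2}N^mW^{d-m}.
\]
Take $T=\lceil L^{C_2+1}N^mW^{d-m}\rceil$. Lemma~\ref{lem:excl} gives $\gamma\le4TL^{-2n}$, so all our witnesses satisfy $\gamma\|f\|^2\le T^{-5}$. With probability at least $0.9$, the region lies in the cubes of half-width $2\sigma$ and has volume at most $N^m(4\sigma)^d$. Finally, since $\alpha<1/2$, the Dvoretzky--Kiefer--Wolfowitz inequality on the second fold gives $P(\cC)\ge1/2$ with probability tending to one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rbf} (Transition for the RBF Kernel)}

We use the elementary fact that a polynomial of degree at most $n$ in each variable has coefficients at most $C^n$ times its supremum on $[-1,1]^d$. This follows by expanding it in Chebyshev polynomials.

\begin{proof}[Proof of (i)]
Let $n_0=\lceil\max\{T^{1/d},\sqrt N\}\rceil$. Since $(n_0+1)^d>T$, there is a nonzero polynomial $g$ of degree at most $n_0$ in each variable such that $f(x)=g(x/\ell)k(0,x)$ vanishes on the data. Normalize its largest coefficient to $1$. The orthonormal basis in Appendix~\ref{app:proofs} gives $\|f\|\le N^{Cn_0}$, while $\sup_{[-1,1]^d}|f|\ge C^{-n_0}$. By \eqref{eq:test}, $\sup_{[-1,1]^d}S\ge2\gamma_0$, where $\gamma_0=N^{-Cn_0}$.

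It follows that $S$ oscillates by at least $\gamma_0$ on $[-d,d]^d$. For $\gamma\le\gamma_0$ this uses $S(\eps_1)\le\gamma$, and for $\gamma>\gamma_0$ it is Proposition~\ref{prop:osc}.

Let $p_j$ be the Taylor polynomial of $S$ of degree $j-1$ at the center of $\Omega$. For $j\ge n_0$, Lemma~\ref{lem:taylor} gives
\[
|S-p_j|\le(C/\sqrt j)^j\le N^{-j/5}\qquad\text{on }[-d,d]^d .
\]
Take $j=C_3n_0$, with $C_3$ an integer large enough that this error is at most $\gamma_0/4$. Then $p_j$ oscillates by at least $\gamma_0/2$, so one of its nonconstant coefficients has modulus at least $N^{-Cn_0}$. Rescaling $\Omega$ to $[-1,1]^d$ multiplies that coefficient by at least $\sigma^j$, which leaves it at least $N^{-C_4n_0}$.

Put $n=\lceil\max\{C_3,10C_4\}\rceil n_0$. The same coefficient occurs in $p_n-q$ for every $q$, so $\sup_\Omega|p_n-q|\ge C^{-n}N^{-n/10}$. By Lemma~\ref{lem:remez}, the set where $|p_n-q|\le N^{-n/5}$ has relative volume at most $CN^{-1/10}$ in $\Omega$.

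The sets $E_\pm=\{x\in\Omega:p_n(x)\le q\pm N^{-n/5}\}$ satisfy $E_-\subset\cC\cap\Omega\subset E_+$. Lemma~\ref{lem:lines} now gives
\[
\Pg(\cC)\le\frac{\vol(E_+)}{\vol(\Omega)}+\frac{mn}N\le\frac{\vol(\cC)}{\vol(\Omega)}+CN^{-1/10}+C\,\frac{T^{1/d}+\sqrt N}{N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume $\beta<b-1$. Put $\sigma'=\sigma N^{\beta/(2d)}$ and let $x\in[-4,4]^d$. If some $x_j$ with $j\le m$ is at distance at least $\sigma'$ from $(\mathbb Z+\frac12)/N$, set $\psi(y)=\cos(\pi Ny_j)/\cos(\pi Nx_j)$. Otherwise, if $|x_j|\ge\sigma'$ for some $j>m$, set $\psi(y)=\sin(y_j/4)/\sin(x_j/4)$. The points of $[-4,4]^d$ covered by neither case have volume at most $(9N)^m(2\sigma')^d\le N^{m+\beta}\sigma^d$.

In both cases $\psi(x)=1$ and $|\psi|\le2N^{-\beta/(2d)}$ on the support. A constant power $\psi^J$ is therefore at most $T^{-3}/2$ there. It has frequencies at most $CN$ and mass at most $N^C$. Lemma~\ref{lem:freq} with $\tau=4$ and $\delta=N^{-C'}$ turns it into a witness with $\log\|f\|\le CNL$. Points outside $[-4,4]^d$ have the witnesses of Section~\ref{sec:upper}.

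Let $n=C_5N$ for an integer $C_5$. By Lemma~\ref{lem:taylor}, $\phi(\Omega)$ lies within $(C/\sqrt n)^n\le N^{-n/3}$ of a subspace of dimension at most $n^d$. If $T>n^d/\theta$, then $\gamma\le4TN^{-2n/3}$. For $C_5$ large, all the witnesses satisfy $\gamma\|f\|^2\le T^{-5}$, and Lemma~\ref{lem:excl} completes the proof.
\end{proof}

\end{document}
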